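# A Short Convergence Proof for Bilevel Optimization with Nyström Hypergradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prakash, He, Goktas, Makar-Limanov, and Greenwald analyze a nested gradient method for bilevel optimization whose inverse Hessian vector products come from a Nyström approximation. Their main theorem says that, with high probability, the method reaches an $\epsilon$-stationary point in $O(\kappa^3/\epsilon)$ outer and $O(\kappa^4/\epsilon)$ inner steps. We derive this theorem from two elementary lemmas and one telescoping sum, without any low-rank approximation theorem. The key fact is that the Nyström residual vanishes on the sampled coordinates. The proof improves the constants, and it reduces the dependence of the sample size on $\epsilon$ from $\epsilon^{-4}$ to $\log(1/\epsilon)$. The original statement needs one correction, for the bias of regularization, and two of its hidden constants need to be specified. We show by example that all three adjustments are necessary.

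## 1 Introduction

In bilevel optimization (BLO), an outer objective is evaluated at the minimizer of an inner one. For $f,g:\mathbb R^n\times\mathbb R^m\to\mathbb R$, the problem is

$$
\min_{x\in\mathbb R^n}\ \Phi(x)\doteq f(x,y^*(x))\quad\text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathbb R^m} g(x,y). \tag{1}
$$

Actor-critic reinforcement learning is one instance, with the actor choosing $x$ and the critic choosing $y$. We consider the case in which $g$ is strongly convex in $y$, with condition number $\kappa$, while $\Phi$ may be non-convex.

Evaluating the *hypergradient* $\nabla\Phi$ requires both $y^*(x)$ and an inverse Hessian vector product (IHVP). The algorithm BLO-Nyström of Prakash et al. [1] approximates the former by $D$ warm-started gradient steps. It approximates the latter from $q$ random columns of the inner Hessian, with a regularizer $\alpha>0$.

### 1.1 The Convergence Theorem

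Let $\Delta$ be the initial gap in $\Phi$, and $r$ the initial distance to the inner solution. Let $L$ be a smoothness constant of $f$ and $g$, and $L_\Phi\in O(\kappa^3)$ one of $\Phi$. The Convergence theorem in [1, Section 4] uses learning rates $1/L$ and $1/(8L_\Phi)$ and takes $D\in O(\kappa)$. It asserts that, with probability $1-O(\delta)$,

$$
\frac1K\sum_{k=0}^{K-1}\|\nabla\Phi(x_k)\|^2\le\frac{64L_\Phi\Delta+5r^2}{K}+10L^2\Psi^2, \tag{2}
$$

where $\Psi$ is the error of the Nyström IHVP. (We have restored a missing $\nabla$.) It also asserts that on the order of $m\log(1/\delta)/\epsilon^4$ sampled columns per iteration yield an $\epsilon$-stationary point. The stated cost is $O(\kappa^4/\epsilon)$ inner gradients and $O(\kappa^3/\epsilon)$ outer gradients, IHVPs, and Jacobian vector products.

Three points must be settled before this can be proved. Appendix C gives an example for each.

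1. **$\Psi$ must include the bias due to $\alpha$.** The formula for $\Psi$ in the appendix of [1] omits this bias, and with that formula (2) is false. Consequently, $\alpha$ must shrink with $\epsilon$.
2. **The constant in the sample size must depend on $\kappa$.** It has to grow at least as $\kappa^2$. Ours matches this up to a logarithm.
3. **The constant in $D\in O(\kappa)$ cannot be absolute if (2) is to keep its numerical coefficients.** Ours depends on the initialization. When $\Delta=0$ it becomes $O(\log\kappa)$, which is unavoidable. The complexity bounds need only $D=\lceil\kappa\ln2\rceil$, for every initialization.

### 1.2 Contributions

Subject to these points, we prove the whole theorem with the same algorithm, assumptions, learning rates, and sampling distribution. The proof in [1] develops five lemmas and a corollary. It also imports a column sampling theorem [7], a perturbation bound for regularized inverses [6], and smoothness estimates [2]. Ours imports only textbook facts, and rests on three observations.

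First, the algorithm applies the approximate inverse to a single vector, which is fixed before the columns are drawn. Only unsampled coordinates contribute to the resulting sampling error. It therefore suffices to know the probability that one given index is missed.

Second, (2) is an average over iterations, so only the average squared error matters. One application of Markov's inequality covers the entire run.

Third, the inner error consists of a decaying initial error and a part caused by the outer steps. The descent inequality already contains a term that pays for the latter. We never unroll a recursion, and no double sums arise.

**Related Work.** We know of no proof of this theorem other than that of [1], which adapts the warm-start analysis of Ji, Yang, and Liang [3]. The closest antecedent of our descent argument is the Lyapunov analysis of Chen, Sun, and Yin [4]. From it we take the idea of retaining the squared step length to cancel the inner error. Zhou et al. [5] advocate working with unsquared error recursions, as we do. Neither [4] nor [5] treats Nyström estimates. The Lipschitz estimates in Lemma 4.5 are due to Ghadimi and Wang [2], and are reproved here.

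Nyström hypergradients were introduced by Hataya and Yamada [6], and the sampling distribution comes from Drineas and Mahoney [7]. The projector form of the Nyström approximation is classical; see Frangella, Tropp, and Udell [8]. What we add is the coordinatewise argument of Lemma 4.6, which replaces the results imported from [6, 7], and a treatment of the initial error that keeps the complexity bounds free of a factor $\log\kappa$.

## 2 Mathematical Preliminaries

**Notation.** The symbol $\|\cdot\|$ is the Euclidean norm on vectors and the operator norm on matrices. We write $\preceq$ for the semidefinite order, $\dagger$ for the pseudoinverse, and $e_i$ for the $i$th coordinate vector. The index $i$ refers to coordinates and $k$ to outer iterations. Sums over $k$ run from $0$ to $K-1$. As in [1, 3], orders in $\kappa$ treat the initialization and the constants $L,\rho,M$ of Section 4 as fixed.

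**Concepts.** If $\nabla\Phi$ is $L_\Phi$-Lipschitz, then the *descent inequality* holds:

$$
\Phi(x')\le\Phi(x)+\langle\nabla\Phi(x),x'-x\rangle+\tfrac{L_\Phi}{2}\|x'-x\|^2 .
$$

**Definition 2.1.** A point $x$ is *$\epsilon$-stationary* if $\|\nabla\Phi(x)\|^2\le\epsilon$. A pair $(x,y)$ is *$\epsilon$-bilevel stationary* if, in addition, $\|y-y^*(x)\|\le\epsilon/\mu$, where $\mu$ is the strong convexity constant of $g$.

## 3 BLO with Nyström Hypergradients

**Implicit Function Theorem.** At any point $(x,y)$, put

$$
H=\nabla^2_{yy}g,\qquad J=\nabla^2_{xy}g,\qquad b=\nabla_yf,\qquad v=H^{-1}b,\qquad G=\nabla_xf-Jv .
$$

Under the assumptions of Section 4, the implicit function theorem applies to $\nabla_yg(x,y^*(x))=0$. The Jacobian of $y^*$ is thus $-H^{-1}J^\top$, evaluated at $(x,y^*(x))$, and the chain rule gives

$$
\nabla\Phi(x)=G(x,y^*(x)). \tag{3}
$$

**The Nyström Method.** Draw $q\ge1$ indices independently, choosing $i$ with probability $p_i=H_{ii}^2/\sum_jH_{jj}^2$. Let $\mathcal S$ be the set of indices drawn, and define

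$$
\hat H=H_{[:,\mathcal S]}\,H_{[\mathcal S,\mathcal S]}^\dagger\,H_{[:,\mathcal S]}^\top,\qquad \hat v=(\hat H+\alpha I)^{-1}b. \tag{4}
$$

A subscript $k$ on these objects means evaluation at $(x_k,y_k)$. In particular, $v_k$ is the exact IHVP at the point the algorithm actually visits.

> **Algorithm 1 (BLO-Nyström [1]).** Start from $x_0$ and $y_{-1}$. For $k=0,\dots,K-1$:
>
> 1. Starting at $y_{k-1}$, take $D$ steps $y\leftarrow y-\eta_y\nabla_yg(x_k,y)$, and call the result $y_k$.
> 2. Compute $\hat v_k$ by (4), using fresh samples.
> 3. Set $h_k=\nabla_xf(x_k,y_k)-J_k\hat v_k$ and $x_{k+1}=x_k-\eta_xh_k$.

## 4 Convergence of BLO-Nyström

The following four assumptions are those of [1]. They are in force throughout.

**Assumption 4.1 (Strong convexity).** For each $x$, the function $g(x,\cdot)$ is $\mu$-strongly convex.

**Assumption 4.2 (Lipschitz gradients).** The maps $\nabla f$ and $\nabla g$ are $L$-Lipschitz in $(x,y)$.

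**Assumption 4.3 (Lipschitz second derivatives).** The maps $H$ and $J$ exist and are $\rho$-Lipschitz in $(x,y)$.

**Assumption 4.4 (Bounded gradient).** For some $M>0$, we have $\|\nabla_yf\|\le M$ everywhere.

It follows that $\mu I\preceq H\preceq LI$, $\|J\|\le L$, and $\|v\|\le M/\mu$. Define

$$
\kappa=L/\mu,\qquad C=(1+\kappa)(L+\rho M/\mu),\qquad\theta=e^{-D/\kappa},
$$

$$
\Delta=\Phi(x_0)-\inf\Phi,\qquad r=\|y_{-1}-y^*(x_0)\|,\qquad W=r(Lr+2M).
$$

We assume $\Delta<\infty$, since (2) is vacuous otherwise, and we read $W/\Delta$ as $\infty$ when $\Delta=0$.

The first lemma controls the effect of an inexact inner solution. The second controls the inexact IHVP. All proofs for this section are in Appendix A.

**Lemma 4.5 (Regularity).**

(i) The map $y^*$ is $\kappa$-Lipschitz. Taking $D$ inner steps at $x$ with $\eta_y=1/L$ multiplies the distance to $y^*(x)$ by at most $\theta$.

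(ii) The map $\nabla\Phi$ is $(1+\kappa)C$-Lipschitz, and

$$
\|G(x,y)-\nabla\Phi(x)\|\le\omega(\|y-y^*(x)\|),\qquad\text{where }\ \omega(t)\doteq\min\{Ct,\ Lt+2\kappa M\}.
$$

**Lemma 4.6 (Nyström Bound).** For all $\alpha>0$, $q\ge1$, $K\ge1$, and $\delta\in(0,1]$, with probability at least $1-\delta$,

$$
\frac1K\sum_k\|\hat v_k-v_k\|^2\le\Psi^2, \tag{5}
$$

where

$$
\Psi=\beta+\frac{LM}{\alpha(\mu+\alpha)}\sqrt{\frac{e^{-q/(m\kappa^2)}}{\delta}},\qquad\beta\doteq\frac{\alpha M}{\mu(\mu+\alpha)}. \tag{6}
$$

**Theorem 4.7 (Convergence).** Let $L_\Phi\ge\kappa C$ be a Lipschitz constant of $\nabla\Phi$, for example $(1+\kappa)C\in O(\kappa^3)$. Run Algorithm 1 with $\eta_y=1/L$, $\eta_x=1/(8L_\Phi)$, and $D\ge\kappa\ln2$. Whenever (5) holds for some number $\Psi$, and hence with probability at least $1-\delta$ for the value (6),

$$
\frac1K\sum_k\|\nabla\Phi(x_k)\|^2\le\frac{16L_\Phi\Delta+B}{K}+3L^2\Psi^2,\qquad B\doteq\min\{4\theta^2C^2r^2,\ 6\theta\kappa CW\}. \tag{7}
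$$

This has two consequences.

**(a) Rate.** If $D\ge\kappa\ln(2+\min\{C,W/\Delta\})$, then the right side of (7) is at most

$$
\frac{22L_\Phi\Delta+4r^2}{K}+3L^2\Psi^2,
$$

so (2) holds.

**(b) Complexity.** Given $\epsilon\in(0,1]$, put $\tau=\sqrt\epsilon/(5\kappa M)$ and choose

$$
\alpha=\tau\mu,\qquad q\ge m\kappa^2\ln\frac{\kappa^2}{\delta\tau^4},\qquad K=1+\left\lfloor\frac{L_\Phi(32\Delta+6W)}{\epsilon}\right\rfloor .
$$

With probability at least $1-\delta$, the left side of (7) is at most $\epsilon$, so some $x_k$ is $\epsilon$-stationary. For $L_\Phi\in O(\kappa^3)$ and $D\in O(\kappa)$, the run uses $O(\kappa^3/\epsilon)$ gradients of $f$, IHVPs, and Jacobian vector products, and $O(\kappa^4/\epsilon)$ gradients of $g$.

For $\delta\le1/2$, the sample size required in (b) is $O(m\log(1/\delta)/\epsilon^4)$, with a constant depending only on $\kappa$ and $M$. It falls below $m\ln(1/\delta)/(\epsilon/2)^4$ once $\epsilon$ is small in terms of these two parameters. Thus (a) and (b) give all the claims of Section 1.1. Appendix B, which the proof does not need, shows that (2) also holds with the formula for $\Psi$ from [1] once $\beta$ is added.

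## 5 Conclusion

The convergence of BLO-Nyström follows from the descent inequality, the contraction of the inner loop, and the exactness of the Nyström approximation on the sampled columns. The proof also makes a limitation of the theorem visible. Strong convexity forces the Hessian to have rank $m$, and for small $\epsilon$ both our sample size and that of [1] exceed $m$, although repeated columns need only be computed once. Neither result explains the good performance reported in [1] with five columns.

## A Omitted Proofs

### A.1 Supporting Lemmas

**Proof of Lemma 4.5.** (i) The Jacobian $-H^{-1}J^\top$ of $y^*$ has norm at most $\kappa$. The map $y\mapsto y-\nabla_yg(x,y)/L$ fixes $y^*(x)$, and its Jacobian $I-H/L$ has norm at most $1-1/\kappa\le e^{-1/\kappa}$.

(ii) Take two points at distance $t$, and mark values at the second with a prime. Then

$$
\begin{aligned}
v-v'&=H^{-1}\big(b-b'+(H'-H)v'\big),\\
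G-G'&=(\nabla_xf-\nabla_xf')-(J-J')v'-J(v-v').
\end{aligned}
$$

The first identity gives $\|v-v'\|\le(L+\rho M/\mu)t/\mu$, and the second then gives $\|G-G'\|\le Ct$. Since $\|Jv\|\le\kappa M$ everywhere, we also have $\|G-G'\|\le Lt+2\kappa M$. Both claims now follow from (3), because $x\mapsto(x,y^*(x))$ is $(1+\kappa)$-Lipschitz. ∎

**Proof of Lemma 4.6.** Fix an iteration, condition on everything that precedes its sampling step, and drop the index $k$. The vector $w=(H+\alpha I)^{-1}b$ is then deterministic, with

$$
\|w\|\le\frac{M}{\mu+\alpha},\qquad\|v-w\|=\|\alpha H^{-1}w\|\le\beta .
$$

Let $X$ be the matrix with columns $H^{1/2}e_i$ for $i\in\mathcal S$. Let $P=X(X^\top X)^\dagger X^\top$ be the orthogonal projector onto their span. Definition (4) reads $\hat H=H^{1/2}PH^{1/2}\succeq0$. Hence the residual

$$
R\doteq H-\hat H=H^{1/2}(I-P)H^{1/2}
$$

satisfies $0\preceq R\preceq LI$, and $Re_i=0$ for every $i\in\mathcal S$. Since $(\hat H+\alpha I)(\hat v-w)=Rw$, it follows that

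$$
\|\hat v-w\|^2\le\frac{\|Rw\|^2}{\alpha^2}\le\frac{L^2}{\alpha^2}\sum_{i\notin\mathcal S}w_i^2 .
$$

Every diagonal entry of $H$ lies in $[\mu,L]$, so $p_i\ge1/(m\kappa^2)$. Index $i$ is therefore missed with probability $(1-p_i)^q\le e^{-q/(m\kappa^2)}$, and

$$
\mathbb E\|\hat v-w\|^2\le\frac{L^2M^2}{\alpha^2(\mu+\alpha)^2}\,e^{-q/(m\kappa^2)}=\delta(\Psi-\beta)^2 .
$$

Now remove the conditioning and average over $k$. By Markov's inequality, $\frac1K\sum_k\|\hat v_k-w_k\|^2\le(\Psi-\beta)^2$ with probability at least $1-\delta$. As $\|v_k-w_k\|\le\beta$ for all $k$, the triangle inequality for the root mean square gives (5). ∎

### A.2 Main Result

**Proof of Theorem 4.7.** Fix a run on which (5) holds.

*Inner error.* Let $d_k=\|y_k-y^*(x_k)\|$. By Lemma 4.5(i),

$$
d_0\le\theta r,\qquad d_{k+1}\le\theta\big(d_k+\kappa\eta_x\|h_k\|\big).
$$

Let $s_k=\theta^{k+1}r$ be the decayed initial error, and let $u_k=C\max\{d_k-s_k,0\}$ measure the excess over it. Then $u_0=0$. Since $\theta\le1/2$ and $\kappa C\eta_x\le1/8$,

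$$
u_{k+1}\le\tfrac12\Big(u_k+\tfrac18\|h_k\|\Big),\qquad\text{so}\qquad u_{k+1}^2\le\tfrac12\Big(u_k^2+\tfrac1{64}\|h_k\|^2\Big).
$$

Summing, and using $\sum_ku_k^2\le\sum_ku_{k+1}^2$, we obtain

$$
\sum_ku_k^2\le\frac1{64}\sum_k\|h_k\|^2. \tag{8}
$$

*Hypergradient error.* We have $h_k-G(x_k,y_k)=J_k(v_k-\hat v_k)$. The function $\omega$ is nondecreasing and $C$-Lipschitz, so $\omega(d_k)\le\omega(s_k)+u_k$. Lemma 4.5(ii) thus gives

$$
\|h_k-\nabla\Phi(x_k)\|\le\omega(s_k)+u_k+L\|\hat v_k-v_k\|. \tag{9}
$$

By the definition of $\omega$, and because $s_k\le r$,

$$
\omega(s_k)^2\le C^2s_k^2\qquad\text{and}\qquad\omega(s_k)^2\le Cs_k(Ls_k+2\kappa M)\le\kappa C(Lr+2M)s_k .
$$

Since $\sum_ks_k^2\le\frac43\theta^2r^2$ and $\sum_ks_k\le2\theta r$, we get $3\sum_k\omega(s_k)^2\le B$. Square (9) using Cauchy–Schwarz, sum over $k$, and apply (8) and (5):

$$
\sum_k\|h_k-\nabla\Phi(x_k)\|^2\le B+\frac3{64}\sum_k\|h_k\|^2+3KL^2\Psi^2. \tag{10}
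$$

*Descent.* Multiplying the descent inequality by $2/\eta_x=16L_\Phi$ gives

$$
\begin{aligned}
16L_\Phi\big(\Phi(x_k)-\Phi(x_{k+1})\big)&\ge2\langle\nabla\Phi(x_k),h_k\rangle-\tfrac18\|h_k\|^2\\
&=\|\nabla\Phi(x_k)\|^2+\tfrac78\|h_k\|^2-\|h_k-\nabla\Phi(x_k)\|^2 .
\end{aligned}
$$

Sum over $k$ and insert (10):

$$
\sum_k\|\nabla\Phi(x_k)\|^2+\frac{53}{64}\sum_k\|h_k\|^2\le16L_\Phi\Delta+B+3KL^2\Psi^2. \tag{11}
$$

This proves (7).

*Part (a).* The condition on $D$ gives $\theta C\le1$ or $\theta W\le\Delta$. Accordingly, $B\le4r^2$ or $B\le6L_\Phi\Delta$.

*Part (b).* Since $\theta\le1/2$, we have $B\le3L_\Phi W$. The choice of $K$ then makes the first term of (7) at most $\epsilon/2$. The choice of $q$ makes the square root in (6) at most $\tau^2/\kappa$, so $\Psi\le2M\tau/\mu$ and $3L^2\Psi^2\le12\epsilon/25<\epsilon/2$. Finally, each of the $K\in O(\kappa^3/\epsilon)$ iterations uses one gradient of $f$, one IHVP, one Jacobian vector product, and $D$ gradients of $g$. ∎

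**Remark A.1 (On the choice of $L_\Phi$).** The hypothesis $L_\Phi\ge\kappa C$ served only to bound $\theta\kappa C$ by $\theta L_\Phi$. Any smaller Lipschitz constant of $\nabla\Phi$ also works after $\lceil\kappa\ln(\kappa C/L_\Phi)\rceil$ is added to $D$. The formula for $L_\Phi$ in the appendix of [1] has $\mu+\alpha$ in place of $\mu$. We keep $\mu$, because regularizing the IHVP does not make $\Phi$ smoother.

**Remark A.2 (On inner accuracy).** In the setting of (b), inequalities (8) and (11) give $u_k^2\le K\epsilon$. Hence $d_k\le r+\sqrt{K\epsilon}/C$, which is polynomially bounded in $\kappa$. By Lemma 4.5(i), a further $O(\kappa\log(2\kappa/\epsilon))$ inner steps at an $\epsilon$-stationary $x_k$ produce an $\epsilon$-bilevel stationary pair.

## B The Nyström Error in Its Original Form

For an accuracy parameter $\xi\in(0,1]$ and on the order of $m\log(1/\delta)/\xi^4$ samples, the appendix of [1] uses the error

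$$
\Psi_0=\frac M\alpha\cdot\frac{E}{E+\alpha},\qquad E=\lambda_{q+1}+\xi mL^2 .
$$

Here $\lambda_{q+1}$ is the $(q+1)$st largest eigenvalue of the Hessian, taken to be zero if $q\ge m$. The next proposition recovers this expression. Its sample size does not involve $\kappa$, and it is at most $2m\ln(e/\delta)/\xi^4$ when $\xi\le L$.

**Proposition B.1.** Define $\Psi_0$ using any number $E\ge\xi mL^2$, and let $q\ge2m\ln(e/\delta)/(\xi L)^2$. With probability at least $1-\delta$, (5) holds with $\Psi=\sqrt2\,\Psi_0+\beta$. On this event, under the hypotheses of Theorem 4.7(a), inequality (2) holds with $\Psi=\Psi_0+\beta$.

*Proof.* We keep the notation from the proof of Lemma 4.6. Since $R\succeq0$, $R_{ii}\le H_{ii}$, and $R_{ii}=0$ for $i\in\mathcal S$,

$$
\|R\|^2\le(\operatorname{tr}R)^2\le m\sum_{i\notin\mathcal S}H_{ii}^2 .
$$

Put $\ell=\ln(e/\delta)\ge1$ and $\sigma=mL^2\ell/q$. Indices with $H_{ii}^2\le\sigma$ contribute at most $m\sigma$ to the last sum. An index with $t=H_{ii}^2>\sigma$ has $p_i\ge t/(mL^2)$, so its expected contribution is at most $te^{-\ell t/\sigma}\le\sigma e^{-\ell}\le\sigma\delta$. Apply Markov's inequality to the total of these latter contributions, averaged over $k$. With probability at least $1-\delta$,

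$$
\frac1K\sum_k\|R_k\|^2\le2m^2\sigma\le E^2 .
$$

Next let $\phi(t)=t/(t+\alpha)$. Inverting the inequalities

$$
\hat H+\alpha I\preceq H+\alpha I\preceq(1+\|R\|/\alpha)(\hat H+\alpha I)
$$

gives $0\preceq(\hat H+\alpha I)^{-1}-(H+\alpha I)^{-1}\preceq\alpha^{-1}\phi(\|R\|)I$, which is the bound of [8, Proposition 3.1]. As $\phi(t)\le\phi(E)\max\{1,t/E\}$, we obtain

$$
\|\hat v_k-w_k\|^2\le\Psi_0^2\big(1+\|R_k\|^2/E^2\big).
$$

The average over $k$ is at most $2\Psi_0^2$, and adding the bias $\beta$ gives the first claim. The second follows from $3(\sqrt2\,\Psi_0+\beta)^2\le10(\Psi_0+\beta)^2$. ∎

## C Toy Examples

These examples justify the three points of Section 1.1. Each satisfies Assumptions 4.1–4.4 with $L=2$ and $\rho=0$, and each uses $L_\Phi=(1+\kappa)C=2(1+\kappa)^2$.

### C.1 Regularization Bias

Take $n=m=1$, $f=x^2/2+y$, and $g=(y-x)^2/2$, so that $\mu=M=1$ and $\nabla\Phi(x)=x+1$. Here $\hat H=H$ for every $q$, and $h_k=x_k+1/(1+\alpha)$. Therefore

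$$
\nabla\Phi(x_k)\longrightarrow\frac{\alpha}{1+\alpha}=\beta ,
$$

and the left side of (2) tends to $\beta^2$. On the other hand, $\Psi_0\le4\xi/\alpha^2$. For fixed $\alpha$, small $\xi$, and large $K$, inequality (2) with $\Psi=\Psi_0$ fails with probability one.

### C.2 Number of Columns

Take $n=m=3$ and $A=\operatorname{diag}(1,\mu,2\mu)$ with $\mu\le1/2$. Let

$$
f=\tfrac12\|x\|^2+\mathbf 1^\top y,\qquad g=\tfrac12(y-x)^\top A(y-x),
$$

and start both variables at zero. Then $\nabla\Phi(x)=x+\mathbf 1$, and

$$
-x_k=\sum_{j<k}\eta_x(1-\eta_x)^{k-1-j}c_j,\qquad c_j=A(\hat H_j+\alpha I)^{-1}\mathbf 1 .
$$

The entries of $c_j$ are nonnegative, and the second is at most $\mu/\alpha$. The third equals $2\mu/\alpha$ unless column 3 is drawn, an event of probability at most $\pi\doteq4q\mu^2$.

By Markov's inequality, with probability at least $1-4\pi$, the iterations that draw column 3 carry at most a quarter of the weight in the sum. In that case the second and third entries $a,a'$ of $-x_k$ satisfy $2a'\ge3a$. Thus $3(1-a)-2(1-a')\ge1$, and Cauchy–Schwarz gives $\|\nabla\Phi(x_k)\|^2\ge1/13$.

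By Markov's inequality again, this holds for at least half of the indices $k$ with probability at least $1-8\pi=1-128q/\kappa^2$. The left side of (2) is then at least $1/26$, whatever $\alpha$, $D$, and $K$ are. Bringing it below $1/26$ with probability $1/2$ requires $q\ge\kappa^2/256$.

### C.3 Number of Inner Steps

Take $n=m=1$, $g=\mu y^2/2-xy$ with $\mu\le1$, and $f(x,y)=\varphi(y)$. Here $\varphi\ge0$ is smooth, equals $y^2/2$ on $[-1,1]$, and satisfies $|\varphi'|,|\varphi''|\le2$. Then $\Phi(x)=\varphi(x/\mu)$ and $8\le\mu^2L_\Phi\le18$.

Start from $x_0=0$ and $y_{-1}=1$, so that $\Delta=0$ and $r=1$. One iteration gives

$$
y_0=(1-1/\kappa)^D,\qquad x_1=-\frac{y_0}{8L_\Phi(\mu+\alpha)},\qquad|\nabla\Phi(x_1)|=\frac{|x_1|}{\mu^2}\ge\frac{y_0}{144(\mu+\alpha)} .
$$

Let $\alpha\to0$, with $q$ growing fast enough that $\Psi\to0$. In the limit, (2) with $K=2$ requires $y_0\le144\sqrt5\,\mu\le644/\kappa$. Since $y_0\ge e^{-D/(\kappa-1)}$, this forces

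$$
D\ge(\kappa-1)\ln(\kappa/644).
$$

The logarithm in Theorem 4.7(a) is therefore necessary when $\Delta=0$.
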